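\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,float}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tp}{\mathsf{T}_p}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Minimax Gradient Complexity of Quasi-Self-Concordant\\ Optimization in $\ell_p$ and Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
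Nesterov acceleration is impossible for general convex functions that are smooth in the max norm or the spectral norm, unless one pays a power of the dimension. It is possible for $\ell_\infty$ regression, by methods that read the entries of the data matrix. How far this exception extends to black-box objectives has remained open. We settle the question for quasi-self-concordant functions, a class that contains the softmax, logistic regression and log-partition functions with bounded features.

Let $f$ be $L$-smooth and $M$-quasi-self-concordant, with a minimizer of norm at most $R$, and put $A=LR^2/\eps$ and $B=MR$. In the max and spectral norms we find an $\eps$-minimizer with $\otil(\sqrt A+B)$ gradient queries, where the previous nearly dimension-free bound was $\order(A)$. For every $\ell_p$ and Schatten-$p$ norm with $2\le p\le\infty$, we show that the deterministic minimax query complexity in high dimension is
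\[
\widetilde\Theta\Bigl(\min\bigl\{A^{p/(p+2)},\ \max\{A^{1/2},\,A^{1/p}B^{1-2/p}\}\bigr\}\Bigr).
\]
The upper bound rests on a corrected trapezoid rule that has no remainder term on quasi-self-concordant functions. This rule turns minimization into an alternating-regret problem, which can be solved without a strongly convex regularizer. The lower bound places many Euclidean chains under a smooth maximum that exposes one chain at a time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a convex function is $L$-smooth and has a minimizer of norm at most $R$, and let $A=LR^2/\eps$. In the Euclidean norm, $\order(\sqrt A)$ gradients suffice to reach accuracy $\eps$~\cite{Nes83}. Other norms are often a better fit in machine learning. For example, sign descent and Muon are based on steepest descent in the max norm and the spectral norm~\cite{BN24}. In these norms acceleration fails. For $\ell_p$ and Schatten-$p$ norms with $p\ge2$, the high-dimensional complexity is $\widetilde\Theta(A^{p/(p+2)})$~\cite{NN85,GN15}, which at $p=\infty$ is the unaccelerated rate.

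The best-known exception is $\ell_\infty$ regression. Its softmax smoothing~\cite{Nes05} has $A\approx\eps^{-2}$, yet Sherman~\cite{She17} solved the problem in $\otil(1/\eps)$ iterations, as if acceleration were available. His method and its successors~\cite{ST18,CST21} use the entries of the data matrix, so they do not apply to an objective given by a gradient oracle. Bai and Bullins~\cite{BB25} asked to what extent such acceleration is possible for general $\ell_p$-smooth functions.

By the lower bound of~\cite{GN15}, a positive answer must use more than smoothness. The standard additional property of the softmax is \emph{quasi-self-concordance}~\cite{Bac10}: over a distance $s$, the Hessian changes by a factor of at most $e^{Ms}$. Logistic regression, matrix scaling and maximum-entropy estimation have this property too. It is known to help Newton-type methods, but its value to gradient methods has not been determined. This leads to the following question.

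\begin{center}
\emph{How many gradients are needed to minimize a smooth quasi-self-concordant function\\ in a non-Euclidean norm?}
\end{center}

\paragraph{Contributions.}
We answer this question up to logarithmic factors for all $p\in[2,\infty]$. Let $B=MR$ and define
\begin{equation}\label{eq:rate}
\Tp(A,B)\triangleq
\begin{cases}
A^{1/2}, & B\le A^{1/2},\\
A^{1/p}B^{1-2/p}, & A^{1/2}\le B\le A^{(p+1)/(p+2)},\\
A^{p/(p+2)}, & B\ge A^{(p+1)/(p+2)}.
\end{cases}
\end{equation}

\begin{theorem}[Informal]
For every $p\in[2,\infty]$, the deterministic minimax number of gradient queries for $L$-smooth, $M$-quasi-self-concordant convex minimization in a high-dimensional $\ell_p$ or Schatten-$p$ space is $\widetilde\Theta(\Tp(A,B))$.
\end{theorem}

The proof has two parts.
\begin{itemize}
\item Section~\ref{sec:infty} treats the max and spectral norms, where the complexity is $\widetilde\Theta(\min\{A,\sqrt A+B\})$. The cost of a changing Hessian is therefore only \emph{additive}, and Nesterov's Euclidean bound holds up to logarithms as soon as $\eps\le L/M^2$. This gives a quadratic speedup for log-linear models. Applied to the softmax as a black box, the algorithm recovers Sherman's rate up to logarithms. The main tool is a pair of corrected values and gradients that satisfy the trapezoid rule as an inequality with no remainder, and that still define global lower bounds on $f$.

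\item Section~\ref{sec:lp} treats all $p$. The middle regime of~\eqref{eq:rate} shows that for $2<p<\infty$ the two costs interact. Neither quadratics nor a smoothed maximum of linear functions gives this rate through the usual constructions, and our lower bound nests one inside the other. The matching upper bound calls the algorithm of Section~\ref{sec:infty} on small balls inside a level method.
\end{itemize}

All results concern unconstrained minimization, and the lower bounds are for deterministic algorithms. In the max norm, the algorithm of Section~\ref{sec:infty} is in closed form and uses $\order(d)$ operations per query. In the other norms we bound only the number of queries.

\subsection{Related Works}

\paragraph{Non-Euclidean acceleration.}
Standard accelerated methods need a strongly convex regularizer, and on the $\ell_\infty$ ball every $1$-strongly convex function has range $\Omega(d)$~\cite{ST18}. The resulting complexity is $\order(\sqrt{dA})$. Bai and Bullins~\cite{BB25} improve on this by a factor that depends on how dense the observed gradients are. Adaptive methods accelerate when a single diagonal matrix of small trace dominates all Hessians~\cite{ENV21}. For $\log\sum_ie^{x_i}$, which has $L=1$ and $M=2$, any such matrix has trace at least $d/4$.

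\paragraph{Quasi-self-concordance.}
Trust-region and regularized Newton methods minimize these functions in $\otil(B)$ iterations~\cite{CMTV17,ALOW17,KSJ18,Doi23}, and ball acceleration improves this to $\otil(B^{2/3})$ in Euclidean norms~\cite{CJJ20}. Each iteration solves a subproblem defined by the Hessian. Acceleration from $\ell_p$ ball oracles and proximal oracles is developed in~\cite{ABJS24,CGM25}. Our outer loop in Section~\ref{sec:lp} combines that idea with the level methods of~\cite{BTN05,Lan15}.

\paragraph{Alternating regret and zigzag concavity.}
In alternating regret, each loss is charged to the actions taken just before and just after it is revealed~\cite{WTP22,CCK23}. Zhang~\cite{Zha26} and Tao and Zheng~\cite{TZ26} showed that it is $\order(\log d)$ on the simplex. Zhang subtracts a variance from the log-partition function to make it concave along alternating moves, and plays the derivative of the result. Our two-point function~\eqref{eq:V} is a finite-difference form of that correction for an arbitrary quasi-self-concordant function. Zigzag-concave functions and their construction from martingales are due to Burkholder~\cite{Bur81,Bur84}, and Foster, Rakhlin and Sridharan~\cite{FRS17} brought them into online learning. We use them to choose the steps of our method.

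\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We work in a finite-dimensional normed space $(E,\|\cdot\|)$ with dual $(E^*,\|\cdot\|_*)$. For $p\in[2,\infty]$, a \emph{$p$-space} is $\R^d$ with the $\ell_p$ norm or $\R^{d\times d}$ with the Schatten-$p$ norm. At $p=\infty$, exponents are understood as limits. We write $D^kf(x)[\cdot]$ for the $k$-th derivative. The notation $\order(\cdot)$ hides universal constants, while $\otil(\cdot)$ and $\widetilde\Theta(\cdot)$ also hide logarithmic factors, including $\log d$.

\paragraph{Problem setting.}
Let $\cF(L,M)$ be the class of convex $C^2$ functions $f:E\to\R$ such that, for all $x,y,a\in E$,
\begin{equation}\label{eq:class}
D^2f(x)[a,a]\le L\|a\|^2,
\qquad
D^2f(y)[a,a]\le e^{M\|y-x\|}D^2f(x)[a,a].
\end{equation}
The first condition makes $\nabla f$ $L$-Lipschitz from $E$ to $E^*$. The second follows by integration from the usual definition of quasi-self-concordance, $|D^3f(x)[a,a,b]|\le M\|b\|D^2f(x)[a,a]$.

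An algorithm knows $L,M,R,\eps$. It may query any $x\in E$ and receives $(f(x),\nabla f(x))$. It must output a point $y\in E$ with
\begin{equation}\label{eq:goal}
f(y)\le f_R+\eps,\qquad f_R\triangleq\min_{\|u\|\le R}f(u).
\end{equation}
Our upper bounds achieve~\eqref{eq:goal} for every $f\in\cF(L,M)$. Our lower bounds hold even when $f$ is promised to have a global minimizer of norm at most $R$. Throughout, $A=LR^2/\eps\ge1$ and $B=MR$.

\paragraph{Certificates.}
An \emph{$(x^\circ,r,\delta)$-certificate} is a pair $(y,\ell)$, where $y\in E$ and $\ell$ is an affine function, such that
\[
\ell\le f\ \text{ on }E,
\qquad
f(y)\le\ell(u)+\delta\ \text{ whenever }\|u-x^\circ\|\le r.
\]
The point of a $(0,R,\eps)$-certificate satisfies~\eqref{eq:goal}. One query gives the \emph{trivial certificate}, with $\delta=Lr^2/2$: let $\ell$ be the tangent of $f$ at $x^\circ$, and let $y$ minimize $\ell$ over the ball.

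\section{Gradient Complexity in the Max Norm and the Spectral Norm}\label{sec:infty}

We start with $p=\infty$. The two main ingredients of this section are stated for general $p$, since Section~\ref{sec:lp} uses them again.

\subsection{Lower Bound}\label{sec:infty-lower}

The hard function is a smooth maximum of $J$ terms on disjoint blocks of variables, with decreasing offsets as in~\cite{NY83,GN15}. Each term is a chain of length $m$, and the next term stays hidden until the chain has been traversed. Hiding a term exactly is in tension with~\eqref{eq:class}, which does not allow zero curvature to become positive. We resolve this by letting each term enter through a power of logarithmic degree and adding a very small quadratic. The proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:hard}
There is a universal constant $C_0\ge2$ with the following property. Let $E$ be a $p$-space with $d\ge C_0A^3$, and put $\lambda=C_0\log(2A)$. Let $T$ be a positive integer such that either
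\begin{enumerate}
\item[(a)] $45T^2\le A$, or
\item[(b)] $T=Jm$ for positive integers $J,m$ with $J^{1+2/p}m^2\le A/\lambda$ and $J^{1+1/p}m\le B/\lambda$.
\end{enumerate}
Then every deterministic algorithm that makes fewer than $T$ queries violates~\eqref{eq:goal} on some $f\in\cF(L,M)$ that has a global minimizer of norm at most $R$.
\end{proposition}

For $p=\infty$, use (a), and use (b) with $m=1$ and $J=\lfloor\min\{A,B\}/\lambda\rfloor$. This gives the following bound.

\begin{theorem}\label{thm:infty-lower}
In the max norm or the spectral norm with $d\ge C_0A^3$, every deterministic algorithm needs at least $c\min\{A,\sqrt A+B\}/\log(2A)-1$ queries, where $c>0$ is universal.
\end{theorem}

\subsection{Upper Bound}\label{sec:infty-upper}

\paragraph{Algorithm walkthrough.}
The iterate $x_t$ is a running average of directions proposed by an online learner. After the step $s_t\triangleq x_t-x_{t-1}$, we query $f$ at $x_t$ and at the midpoint of the step. With the two-point function
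\begin{equation}\label{eq:V}
V(a,b)\triangleq3f\Bigl(\frac{a+b}2\Bigr)-f(a)-f(b),
\end{equation}
we then form a corrected gradient and a corrected value,
\begin{equation}\label{eq:corrected}
g_t\triangleq3\nabla f\Bigl(\frac{x_{t-1}+x_t}2\Bigr)-2\nabla f(x_{t-1}),
\qquad
F_t\triangleq V(x_{t-1},x_t)+\tfrac12\ip{g_t}{s_t}.
\end{equation}
The learner receives $g_t$ and proposes the next direction. The learner and its parameter $\kappa$ are specified in Lemma~\ref{lem:learner}. Algorithm~\ref{alg:inner} runs this procedure in stages. It is written for the center $x^\circ=0$, and other centers are handled by translation. We write $\bar g_t\triangleq(g_{t-1}+g_t)/2$.

\begin{algorithm}[H]
\caption{Corrected Trapezoid Method}\label{alg:inner}
\DontPrintSemicolon
\KwIn{radius $r$ and tolerance $\delta$}
Let $(y,\ell)$ be the trivial certificate. If $Lr^2/2\le\delta$, return it.\;
\For{$k=0,1,\ldots$, as long as $128\kappa^2Lr^24^{-k}>\delta$}{
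Set $m=\max\{2^k,\lceil4\kappa Mr\rceil\}$, $h=2\kappa r/m$ and $x_{m-1}=x_m=y$.\;
Start a new learner and give it $g_m/(4Lh)$.\;
\For{$t=m+1,\ldots,8m$}{
Receive $v_t$ from the learner and set $x_t=(1-\frac1t)x_{t-1}+\frac rt v_t$.\;
Compute $g_t,F_t$ by~\eqref{eq:corrected} and give $g_t/(4Lh)$ to the learner.\;
}
Define $\ell_t(u)=F_t+\ip{g_t}{u-x_t}-2Lh^2$ and $\bar\ell_t=(\ell_{t-1}+\ell_t)/2$.\;
Replace $y$ by $x_{8m}$, and replace $\ell$ by $\frac1{8m}\bigl(m\ell+\sum_{t=m+1}^{8m}\bar\ell_t\bigr)$.\;
}
Return $(y,\ell)$.\;
\end{algorithm}

\paragraph{Intuition for the correction.}
By the trapezoid rule, $f(x_t)-f(x_{t-1})$ is close to $\frac12\ip{\nabla f(x_{t-1})+\nabla f(x_t)}{s_t}$. Every gradient is thus charged to two consecutive steps, as in alternating regret. However, the rule has a remainder of order $ML\|s_t\|^3$. Keeping that remainder in the analysis below would cost the \emph{product} $\sqrt{AB}$, which is $\eps^{-3/2}$ for $\ell_\infty$ regression.

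The correction removes the remainder. The function $V$ is $f$ at the midpoint minus a second difference. When the Hessian is stable, the second difference outweighs the curvature of the first term, and $V$ is concave in each argument separately. One might fear that $g_t$, a combination of gradients with a negative weight, no longer bounds $f$ from below at distant points. Stability prevents this too, because the same signed combination of \emph{translates} of $f$ is convex on all of $E$.

\begin{lemma}[Corrected trapezoid rule]\label{lem:trapezoid}
Let $f\in\cF(L,M)$, and let $(x_t)$ be any sequence with $\|s_t\|\le h$, where $Mh\le\frac12$. Whenever the quantities involved are defined,
\begin{enumerate}
\item[(i)] $F_t-F_{t-1}\le\ip{\bar g_t}{s_t}$;
\item[(ii)] $f(x_t)\le F_t+Lh^2$ and $\|g_t-g_{t-1}\|_*\le4Lh$;
\item[(iii)] $f(u)\ge F_t+\ip{g_t}{u-x_t}-2Lh^2$ for every $u\in E$.
\end{enumerate}
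\end{lemma}

\begin{proof}
If $\|a-b\|\le h$, then~\eqref{eq:class} gives
\[
\nabla_a^2V(a,b)=\tfrac34\nabla^2f\bigl(\tfrac{a+b}2\bigr)-\nabla^2f(a)\preceq\bigl(\tfrac34e^{1/4}-1\bigr)\nabla^2f(a)\preceq0.
\]
Hence $V(\cdot,x_{t-1})$ is concave on the ball of radius $h$ around $x_{t-1}$, which contains $x_{t-2}$ and $x_t$. Its gradient at $x_{t-2}$ is $g_{t-1}/2$. Since $V$ is symmetric,
\[
V(x_{t-1},x_t)\le V(x_{t-2},x_{t-1})+\tfrac12\ip{g_{t-1}}{s_{t-1}+s_t}=F_{t-1}+\tfrac12\ip{g_{t-1}}{s_t}.
\]
Adding $\frac12\ip{g_t}{s_t}$ proves (i).

For the other claims, drop the index $t$ and let $c=x-s/2$. Adding an affine function to $f$ adds its value at $x$ to $F$ and its slope to $g$. We may therefore assume that $f(c)=0$ and $\nabla f(c)=0$. Then $g=-2\nabla f(x-s)$ and $F=\frac12\ip gs-f(x-s)-f(x)$. Convexity and smoothness give
\[
f(x),\,f(x-s)\in[0,Lh^2/8],\qquad\|g\|_*\le Lh,\qquad0\le\ip gs\le Lh^2.
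\]
It follows that $f(x)-F\le\frac38Lh^2$ and $\|g-\nabla f(x)\|_*\le\frac32Lh$. The second bound holds at both $t$ and $t-1$, and $\|\nabla f(x_t)-\nabla f(x_{t-1})\|_*\le Lh$. This proves (ii).

For (iii), let $\varphi(y)=3f(y)-2f(y-s/2)$. By~\eqref{eq:class}, $\nabla^2\varphi(y)\succeq(3-2e^{1/4})\nabla^2f(y)\succeq0$ for every $y$. Thus $\varphi$ is convex, and $\nabla\varphi(c)=g$. Since $u-s=\frac13u+\frac23(u-\frac32s)$, convexity of $f$ gives $f(u)\ge\varphi(u-s)$. Therefore
\begin{align*}
f(u)&\ge\varphi(c)+\ip g{u-s-c}=-2f(x-s)-\tfrac12\ip gs+\ip g{u-x}\\
&=F+\ip g{u-x}-\bigl(f(x-s)-f(x)+\ip gs\bigr).
\end{align*}
The last bracket is at most $\frac98Lh^2$.
\end{proof}

\paragraph{The online learner.}
It remains to control $\sum_t\ip{\bar g_t}{v_t-u}$. A learner confined to the unit cube can suffer alternating regret $\Omega(d)$~\cite{Zha26}. Since our problem is unconstrained, we can let the learner use a slightly larger ball than the comparator. Call $U:E^*\times\{S:\|S\|_*\le2\}\to\R$ a \emph{$\gamma$-potential} if, for all $P$ and $S$,
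\begin{enumerate}
\item[(U1)] $U(P,S)=U(P,-S)$;
\item[(U2)] the map $Z\mapsto U(P+Z,S-Z)$ is concave on its domain;
\item[(U3)] $\bigl|U(P,S)-\|P\|_*\bigr|\le\gamma$.
\end{enumerate}

\begin{lemma}\label{lem:potential}
Every $p$-space has a $\gamma$-potential with $\gamma=\order(\min\{p,\log(2d)\})$. For the max norm one can take $\gamma=4\arcsinh(2d)$ and
\begin{equation}\label{eq:explicit}
U(P,S)=\sum_{i=1}^d\Bigl(\sqrt{P_i^2+S_i^2+d^{-2}}-2\psi(S_i)\Bigr),
\qquad\psi(s)=\int_0^s\arcsinh(d\tau)\,\mathrm d\tau.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:potential}. Up to a constant, $\psi$ is the hyperbolic entropy of~\cite{GHS20}.

\begin{lemma}\label{lem:learner}
Suppose that $E$ has a $\gamma$-potential, and let $\kappa=2\gamma+3$. There is a deterministic learner that chooses $v_t\in E$ from $g_0,\ldots,g_{t-1}\in E^*$, always has $\|v_t\|\le\kappa$, and has the following guarantee. If $\|g_t-g_{t-1}\|_*\le1$ for all $t\le n$, then $\sum_{t=1}^n\ip{\bar g_t}{v_t-u}\le\gamma$ for all $\|u\|\le1$.
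\end{lemma}

\begin{proof}
Put $z_t=g_{t-1}+g_t$. Call round $t$ \emph{small} if $\|g_{t-1}\|_*\le1$, and \emph{large} otherwise.

In a small round, let $P$ be the sum of $z_\tau$ over the earlier rounds of the current run of consecutive small rounds. The function $\varphi(Z)=U(P+Z,g_{t-1}-Z)$ is concave, and its domain contains the unit ball. Let $-v_t$ be a supergradient of $\varphi$ at $0$. For $\|Z\|_*\le1$, (U3) gives $\ip Z{v_t}\le\varphi(0)-\varphi(Z)\le2\gamma+1$, so $\|v_t\|\le\kappa$. Since $\|g_t\|_*\le2$, the point $z_t$ is in the domain of $\varphi$, and (U1) gives
\[
\ip{z_t}{v_t}\le\varphi(0)-\varphi(z_t)=U(P,g_{t-1})-U(P+z_t,g_t).
\]
This telescopes over a run. By (U3), the sum is at most $2\gamma-\|\sum z_t\|_*$, so each run contributes at most $2\gamma$ to $\sum_t\ip{z_t}{v_t-u}$.

In a large round, choose $v_t$ of norm $\kappa$ with $\ip{g_{t-1}}{v_t}=-\kappa\|g_{t-1}\|_*$. As $\|z_t-2g_{t-1}\|_*\le1$,
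\[
\ip{z_t}{v_t-u}\le-2(\kappa-1)\|g_{t-1}\|_*+\kappa+1\le3-\kappa=-2\gamma.
\]
Every run except possibly the last is followed by a large round. Hence $\sum_t\ip{z_t}{v_t-u}\le2\gamma$.
\end{proof}

With the potential~\eqref{eq:explicit} and $g=g_{t-1}$, a small round plays
\[
v_{t,i}=-\frac{P_i-g_i}{\sqrt{P_i^2+g_i^2+d^{-2}}}-2\arcsinh(dg_i),
\]
which is a softened sign of the momentum plus a term in the latest gradient.

\paragraph{Convergence guarantee.}
We now combine the corrected trapezoid rule with the learner.

\begin{theorem}\label{thm:inner}
Suppose that $E$ has a $\gamma$-potential, and let $\kappa=2\gamma+3$. For every $f\in\cF(L,M)$, Algorithm~\ref{alg:inner} returns a $(0,r,\delta)$-certificate after
\[
\order\Bigl(1+\kappa r\sqrt{L/\delta}+\kappa Mr\log(2+\kappa Mr)\Bigr)
\]
queries, and after one query if $Lr^2/2\le\delta$. In particular, $\otil(\sqrt A+B)$ queries suffice for~\eqref{eq:goal} in every $p$-space.
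\end{theorem}

\begin{proof}
Consider a stage that starts from a $(0,r,\Delta)$-certificate $(y,\ell)$ with $\|y\|\le\kappa r$. Every $x_t$ is a convex combination of points of norm at most $\kappa r$. Hence $\|x_t\|\le\kappa r$ and $\|s_t\|\le h$. The choice of $m$ gives $Mh\le\frac12$, so Lemma~\ref{lem:trapezoid} applies. By part (iii), all $\ell_t$ lie below $f$. By part (ii), the inputs of the learner satisfy the hypothesis of Lemma~\ref{lem:learner}. Thus, for $\|u\|\le r$,
\begin{equation}\label{eq:regret}
\sum_{t=m+1}^{8m}\ip{\bar g_t}{rv_t-u}\le4Lhr\gamma\le2\kappa rLh=mLh^2.
\end{equation}
The definition of $\ell_t$ and part (ii) give
\begin{align*}
\tfrac12(F_{t-1}+F_t)
&=\bar\ell_t(u)+\ip{\bar g_t}{x_{t-1}+\tfrac12s_t-u}+\tfrac14\ip{g_t-g_{t-1}}{s_t}+2Lh^2\\
&\le\bar\ell_t(u)+\ip{\bar g_t}{x_{t-1}+\tfrac12s_t-u}+3Lh^2.
\end{align*}
Add $t-\frac12$ times the inequality in part (i), and use $x_{t-1}+ts_t=rv_t$. This yields
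\[
tF_t-(t-1)F_{t-1}\le\bar\ell_t(u)+\ip{\bar g_t}{rv_t-u}+3Lh^2.
\]
Now sum over $t$, and use~\eqref{eq:regret} and $F_m=f(y)\le\ell(u)+\Delta$. If $\ell^+$ denotes the new affine function, then
\[
f(x_{8m})\le F_{8m}+Lh^2\le\ell^+(u)+\frac\Delta8+\Bigl(\frac{22}8+1\Bigr)Lh^2\le\ell^+(u)+\frac\Delta8+\frac{16\kappa^2Lr^2}{m^2}.
\]
Also $\ell^+\le f$, since it is an average of minorants of $f$. As $m\ge2^k$ in stage $k$, induction shows that the certificate after $k$ stages has tolerance at most $128\kappa^2Lr^24^{-k}$. The output is therefore a $(0,r,\delta)$-certificate.

A stage makes at most $14m+1$ queries. The stages with $m=2^k$ form a geometric series with total cost $\order(\kappa r\sqrt{L/\delta})$. Other stages occur only if $4\kappa Mr>1$. There are then $\order(\log(2+\kappa Mr))$ of them, each of cost $\order(\kappa Mr)$. For the last claim, take $r=R$ and $\delta=\eps$ and apply Lemma~\ref{lem:potential}.
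\end{proof}

Together with the classical $\order(A)$ bound, Theorem~\ref{thm:inner} matches Theorem~\ref{thm:infty-lower}. It has the following consequences.

\begin{corollary}\label{cor:apps}
Let $E$ carry the max norm or the spectral norm.
\begin{enumerate}
\item[(a)] Let $f$ be a linear function plus an average of functions $x\mapsto\log\int e^{\ip\phi x}\,\mathrm d\nu(\phi)$, where each $\nu$ is a finite nonzero measure supported on $\{\|\phi\|_*\le\rho\}$. For $\eps\le1$, the guarantee~\eqref{eq:goal} is reached with $\otil(1+\rho R/\sqrt\eps)$ queries.
\item[(b)] Let $\Psi(x)=\max_{i\le n}(\ip{a_i}x-b_i)$ with $n\ge2$ and $\|a_i\|_*\le1$. A point $y$ with $\Psi(y)\le\min_{\|u\|\le R}\Psi(u)+\eps$ can be found with $\otil(1+R/\eps)$ queries to the softmax smoothing of $\Psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second derivative of a log-partition function in direction $a$ is the variance of $\ip\phi a$ under the tilted measure, and is at most $\rho^2\|a\|^2$. Moving from $x$ to $y$ multiplies the tilted density by at most $e^{2\rho\|y-x\|}$. A variance is a minimum of second moments, so it grows by at most the same factor. Hence $f\in\cF(\rho^2,2\rho)$, and (a) follows. For (b), let $\mu=\eps/(2\log n)$. The function $\mu\log\sum_i\exp((\ip{a_i}x-b_i)/\mu)$ lies between $\Psi$ and $\Psi+\eps/2$ and belongs to $\cF(1/\mu,2/\mu)$. Apply Theorem~\ref{thm:inner} with $\delta=\eps/2$.
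\end{proof}

Part (a) covers multinomial logistic regression, conditional random fields and maximum-entropy models, for which the general dimension-free bound was $\order(\rho^2R^2/\eps)$. Part (b) recovers the rate of~\cite{She17} from gradients alone. To enforce a box constraint there, add $(\|x\|_\infty-R)_+$ to $\Psi$ and clip the output. The sum is a maximum of $n(2d+1)$ affine functions with slopes of $\ell_1$ norm at most $2$, and it bounds the value of $\Psi$ at the clipped point.

\section{Gradient Complexity in General $\ell_p$ and Schatten Norms}\label{sec:lp}

For finite $p$ the norm is uniformly convex, and the term $B$ in Theorem~\ref{thm:inner} can be reduced. We determine by how much.

\subsection{Lower Bound}\label{sec:lp-lower}

Proposition~\ref{prop:hard} gives $\sqrt A$ from a single chain, and $\min\{A^{p/(p+2)},B^{p/(p+1)}\}$ from chains of length one, up to logarithms. For $2<p<\infty$, both are polynomially smaller than $\Tp$ in the interior of the middle regime. The tight bound uses about $B^2/A$ chains of intermediate length.

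\begin{theorem}\label{thm:lp-lower}
In every $p$-space with $d\ge C_0A^3$, every deterministic algorithm needs at least $c\,\Tp(A,B)/\log(2A)-1$ queries, where $c>0$ is universal.
\end{theorem}

\begin{proof}
Let $\lambda=C_0\log(2A)$ and $a=A/\lambda$. If $a<1$, then $\Tp(A,B)\le A<\lambda$ and there is nothing to prove. Otherwise put $b=\min\{B/\lambda,a^{(p+1)/(p+2)}\}$. We have $\Tp(A,B)=\min\{A^{p/(p+2)},\max\{A^{1/2},A^{1/p}B^{1-2/p}\}\}$, and each of these monomials has degree at most one. Hence
\[
\Tp(a,b)=\Tp(a,B/\lambda)\ge\Tp(A,B)/\lambda.
\]
If $b\le\sqrt a$, then $\Tp(a,b)\le\sqrt A$ and Proposition~\ref{prop:hard}(a) suffices. Otherwise let $J_0=b^2/a$ and $m_0=bJ_0^{-1-1/p}$. Both are at least one, and
\[
J_0^{1+2/p}m_0^2=a,\qquad J_0^{1+1/p}m_0=b,\qquad J_0m_0=a^{1/p}b^{1-2/p}=\Tp(a,b).
\]
Proposition~\ref{prop:hard}(b) applies with $J=\lfloor J_0\rfloor$ and $m=\lfloor m_0\rfloor$, and $Jm\ge J_0m_0/4$.
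\end{proof}

\subsection{Upper Bound: a Level Method over Small Balls}\label{sec:lp-upper}

The matching algorithm has the same two scales as the hard instance. It maintains a point $y$ and a lower bound $\underline f\le f_R$, and reduces their gap in phases. A phase makes $\order(K)$ calls to Algorithm~\ref{alg:inner}, where $K$ plays the role of the number of chains. Each call returns a minorant that cuts a localization set $C$. If the minimum-norm point of $C$ moves little, the objective improves. Uniform convexity limits how often it can move far.

\begin{algorithm}[H]
\caption{Level Method over Small Balls}\label{alg:outer}
\DontPrintSemicolon
\KwIn{an integer $K\ge1$}
Take the trivial certificate $(y,\ell)$ with center $0$ and radius $R$.\;
Set $\underline f=\min_{\|u\|\le R}\ell(u)$ and $r=2RK^{-1-1/p}$.\;
\While{$\Delta\triangleq f(y)-\underline f>\eps$}{
Set $\theta=\underline f+\Delta/2$, $\delta=\Delta/(16K)$, $C=\{u:\|u\|\le R\}$, $z=0$ and $w=y$.\;
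\While{$C\ne\emptyset$ and this phase has had fewer than $K$ serious steps}{
Use Algorithm~\ref{alg:inner} to get an $(x^\circ,r,\delta)$-certificate $(w',\ell)$ at $x^\circ=(1-\frac1K)w+\frac1Kz$.\;
Replace $C$ by $C\cap\{\ell\le\theta\}$.\;
\If{$C\ne\emptyset$}{
Let $z'$ be a point of minimum norm in $C$.\;
If $\|z'-z\|\le Kr$, call the step \emph{serious} and set $w=w'$. Otherwise call it \emph{null}.\;
Set $z=z'$.\;
}}
If $C=\emptyset$, set $\underline f=\theta$. Otherwise set $y=w$.\;
}
Return $y$.\;
\end{algorithm}

\begin{theorem}\label{thm:lp-upper}
In every $p$-space there is a deterministic algorithm that achieves~\eqref{eq:goal} for all $f\in\cF(L,M)$ with
\[
\order\bigl(\kappa\log^2(2\kappa A)\cdot\Tp(A,B)\bigr)
\]
queries, where $\kappa=\order(\min\{p,\log(2d)\})$.
\end{theorem}

For fixed $p<\infty$ this bound does not depend on the dimension. Theorems~\ref{thm:lp-lower} and~\ref{thm:lp-upper} together give the minimax rate~\eqref{eq:rate}.

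\subsection{Proof of Theorem~\ref{thm:lp-upper}}

We first analyze one phase.

\begin{lemma}\label{lem:phase}
A phase of Algorithm~\ref{alg:outer} makes at most $2K$ calls to Algorithm~\ref{alg:inner}, preserves $\underline f\le f_R$, and ends with $f(y)-\underline f\le\frac34\Delta$.
\end{lemma}

\begin{proof}
If $C$ becomes empty, then at every point of the ball some minorant of $f$ exceeds $\theta$. Hence $f_R\ge\theta$, and the new gap is $\Delta/2$.

In a serious step, the point $u=(1-\frac1K)w+\frac1Kz'$ is within distance $r$ of $x^\circ$. Since $\ell(w)\le f(w)$ and $\ell(z')\le\theta$,
\[
f(w')-\theta\le\ell(u)+\delta-\theta\le\bigl(1-\tfrac1K\bigr)(f(w)-\theta)+\delta.
\]
After $K$ serious steps, $f(w)-\theta\le\frac\Delta{2e}+\frac\Delta{16}\le\frac\Delta4$, so the new gap is at most $\frac34\Delta$.

It remains to count null steps. For $p=\infty$ there are none, because $Kr=2R$. For $p<\infty$ we use Clarkson's inequality
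\[
\Bigl\|\frac{z+z'}2\Bigr\|^p+\Bigl\|\frac{z-z'}2\Bigr\|^p\le\frac{\|z\|^p+\|z'\|^p}2,
\]
which holds for $p\ge2$ in both $\ell_p$ and the Schatten class~\cite{McC67}. The point $z$ has minimum norm in a convex set that contains $z'$, so $\|(z+z')/2\|\ge\|z\|$. It follows that $\|z'-z\|^p\le2^{p-1}(\|z'\|^p-\|z\|^p)$. Over a phase these terms sum to at most $2^{p-1}R^p$. A null step contributes more than $(2R)^p/K$, so there are fewer than $K/2$ null steps. There are at most $K$ other calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp-upper}]
If $B\le\sqrt A$, apply Theorem~\ref{thm:inner}. Otherwise run Algorithm~\ref{alg:outer}. The initial gap is at most $LR^2/2$, so by Lemma~\ref{lem:phase} the algorithm achieves~\eqref{eq:goal} after $\order(\log(2A))$ phases. In every phase, $\delta\ge\eps/(16K)$.

If $B\le A^{(p+1)/(p+2)}$, take $K=\lceil B^2/A\rceil\le2B^2/A$. By Theorem~\ref{thm:inner}, a phase costs
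\[
\order\Bigl(K+\kappa K^{1/2-1/p}A^{1/2}+\kappa K^{-1/p}B\log(2+2\kappa B)\Bigr)
\]
queries. Both $K^{1/2-1/p}A^{1/2}$ and $K^{-1/p}B$ are $\order(A^{1/p}B^{1-2/p})$. So is $K$, because $B^{1+2/p}\le A^{1+1/p}$. Since $B\le A$, the claimed bound follows.

If $B>A^{(p+1)/(p+2)}$, take $K=\lceil32A^{p/(p+2)}\rceil$. Then $K^{1+2/p}\ge32A$, which gives $Lr^2/2\le\delta$. Every call makes one query, and a phase costs $\order(K)$.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the deterministic gradient complexity of smooth quasi-self-concordant minimization in all $\ell_p$ and Schatten-$p$ norms with $p\ge2$. Hessian stability restores the Euclidean accelerated rate whenever $\eps\le L/M^2$. It also accounts for the fast rate of $\ell_\infty$ regression without any access to the data matrix. Three questions remain open: whether the lower bound holds for randomized algorithms, whether the same rates hold when all queries must stay in the ball of radius $R$, and what can be achieved with stochastic gradients.

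\appendix

\section{Omitted Details in Section~\ref{sec:infty-lower}}\label{app:lower}

We construct the hard function on a product of Euclidean spaces, verify its regularity, and then transfer it to a $p$-space. We write $X\lesssim Y$ for $X\le\order(Y)$. As in~\cite{CDHS20}, a function on $\R^T$ is a \emph{zero-chain} if, for every $t\le T$, its gradient at any point supported on the first $t-1$ coordinates is supported on the first $t$ coordinates.

\paragraph{One chain.}
For $w\in\R^m$, let $\Gamma w=(w_i-w_{i+1})_{i<m}$, so that $\|\Gamma w\|_2\le2\|w\|_2$. Define
\[
\chi(w)\triangleq\sqrt{1+\|\Gamma w\|_2^2}-\frac{w_1}{\sqrt m}.
\]
This is a convex zero-chain with $\chi(0)=1$. If $w_m=0$, then $|w_1|\le\sqrt m\|\Gamma w\|_2$ and so $\chi(w)>0$. Moreover,
\begin{equation}\label{eq:chi}
|D\chi[a]|\le3\|a\|_2,\qquad D^2\chi[a,a]\le4\|a\|_2^2,\qquad|D^3\chi[a,a,b]|\le6\|b\|_2D^2\chi[a,a].
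\end{equation}
To see this, let $\rho(y)=\sqrt{1+\|y\|_2^2}$. It is $1$-Lipschitz, and $\rho^{-3}\|a\|_2^2\le D^2\rho[a,a]\le\rho^{-1}\|a\|_2^2$. Since $\rho^2$ is quadratic,
\[
\rho\,D^3\rho[a,a,b]=-D\rho[b]\,D^2\rho[a,a]-2D\rho[a]\,D^2\rho[a,b].
\]
By Cauchy--Schwarz and the two Hessian bounds, $|D\rho[a]\,D^2\rho[a,b]|\le\rho\|b\|_2D^2\rho[a,a]$. Thus $|D^3\rho[a,a,b]|\le3\|b\|_2D^2\rho[a,a]$, and composing with $\Gamma$ gives~\eqref{eq:chi}.

\paragraph{A smooth maximum of chains.}
Let $T=Jm$, $q=\lceil6\log_2(2T)\rceil$ and $\eta=1/(9T^2)$. For $w=(w^1,\ldots,w^J)\in(\R^m)^J$, write $|w|=\max_j\|w^j\|_2$, and set
\[
\chi_0(w)=-3J,\qquad\chi_j(w)=\chi(w^j)-2j\quad(1\le j\le J).
\]
Define $\Phi(w)$ as the unique $\tau\in\R$ such that
\begin{equation}\label{eq:Phi}
\sum_{j=0}^J\bigl(1+\chi_j(w)-\tau\bigr)_+^q=1.
\end{equation}
No summand exceeds one, so $\Phi\ge\max_j\chi_j$. The epigraph of $\Phi$ is the set where the left side of~\eqref{eq:Phi} is at most one, so $\Phi$ is convex. It is $C^3$ by the implicit function theorem.

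\begin{lemma}\label{lem:Phi}
With the coordinates ordered block by block, $\Phi$ is a zero-chain, and $\Phi(w)>-2J$ whenever $w^J_m=0$. Moreover,
\[
D^2\Phi[a,a]\lesssim q|a|^2,\qquad|D^3\Phi[a,a,b]|\lesssim q|b|\bigl(D^2\Phi[a,a]+\eta|a|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\alpha_j=(1+\chi_j-\Phi)_+\in[0,1]$ and $Z=\sum_j\alpha_j^{q-1}\ge1$. Differentiating~\eqref{eq:Phi} gives $\nabla\Phi=Z^{-1}\sum_j\alpha_j^{q-1}\nabla\chi_j$.

Suppose that $w$ is supported on the first $t-1$ coordinates, and that coordinate $t$ lies in block $j$. Then $w^j_m=0$, so $\Phi\ge\chi_j>-2j$. For $i>j$ we have $\chi_i=1-2i\le-2j-1$, and hence $\alpha_i=0$. Since $\chi$ is a zero-chain, so is $\Phi$. Likewise, $w_m^J=0$ implies $\Phi\ge\chi_J>-2J$.

For the derivative bounds, assume $|a|=|b|=1$. Put $H_j=D^2\chi_j[a,a]$ and $c_j=D\chi_j[a]-D\Phi[a]$. Both are $\order(1)$ by~\eqref{eq:chi}. Differentiating~\eqref{eq:Phi} twice gives
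\[
W\triangleq D^2\Phi[a,a]=\frac{X+Y}Z,\qquad X=\sum_j\alpha_j^{q-1}H_j,\qquad Y=(q-1)\sum_j\alpha_j^{q-2}c_j^2.
\]
By H\"older's inequality, $\sum_j\alpha_j^{q-i}\le(J+1)^{i/q}\le2$ for $i\in\{1,2\}$. Hence $1\le Z\le2$ and $W\lesssim q$.

Let a dot denote the derivative in direction $b$, and put $\zeta=q^2J2^{-q}$. We have $|\dot\alpha_j|\lesssim1$ wherever $\alpha_j>0$. Separating the cases $\alpha\ge\frac12$ and $\alpha<\frac12$ shows that $\alpha^{i-1}\le2\alpha^i+2^{1-i}$ for $i\ge1$. Therefore
\begin{equation}\label{eq:shift}
q\sum_j\alpha_j^{q-2}H_j\lesssim qX+\zeta,\qquad q^2\sum_j\alpha_j^{q-3}c_j^2\lesssim qY+\zeta.
\end{equation}
We have $|\dot Z|\lesssim q$. Since $|\dot H_j|\le6H_j$, \eqref{eq:shift} also gives $|\dot X|\lesssim qX+\zeta$. Next, $\dot c_j=D^2\chi_j[a,b]-D^2\Phi[a,b]$, so $\dot c_j^2\lesssim H_j+qW$ by Cauchy--Schwarz. Consequently,
\[
|c_j\dot c_j|\le qc_j^2+\dot c_j^2/q\lesssim qc_j^2+H_j+W.
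\]
Using~\eqref{eq:shift} again,
\[
|\dot Y|\lesssim q^2\sum_j\alpha_j^{q-3}c_j^2+q\sum_j\alpha_j^{q-2}|c_j\dot c_j|\lesssim q(X+Y+W)+\zeta.
\]
As $X+Y\le2W$, these bounds give $|\dot W|\lesssim qW+\zeta$. Finally, $q2^{-q}\le2\cdot2^{-q/2}\le2(2T)^{-3}$, so $\zeta\le q/(4T^2)\lesssim q\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We begin with case (b), in which $T\le A$. Let $k=2T$. For matrices $O_j\in\R^{k\times m}$ with orthonormal columns, define on $(\R^k)^J$
\[
G(y)=\Phi\bigl(O_1^\top y^1,\ldots,O_J^\top y^J\bigr)+\frac\eta2\sum_{j=1}^J\|y^j\|_2^2.
\]
By Lemma~\ref{lem:Phi} and $\eta J\le1$, we have $G\in\cF(\order(q),\order(q))$ for the norm $|\cdot|$.

\emph{The minimizer.} Let $\hat y^j=3J\sqrt m\,O_j\mathbf 1$, which has Euclidean norm $3T$. At $\hat y$ we have $\chi_j\le-3J-1$ for all $j\ge1$. Hence $\Phi=-3J$ there, and $G(\hat y)=-\frac52J$. The function $G$ is strongly convex, so it has a minimizer $y^\star$. We claim that $|y^\star|\le3T$. Since $\Phi\ge-3J$ everywhere, replacing block $j$ of any point by $\hat y^j$ makes the $j$-th summand of~\eqref{eq:Phi} vanish at the old value of $\tau$, and so does not increase $\Phi$. If that block had norm above $3T$, the replacement would strictly decrease $G$. This proves the claim.

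\emph{Transfer to a $p$-space.} There are vectors $\xi_1,\ldots,\xi_n\in\{\pm1\}^k$ with $n=\order(k^2)$ such that a uniformly chosen $\xi_i$ has unbiased, four-wise independent coordinates~\cite{ABI86}. Let $p'\in[1,2]$ be conjugate to $p$, and define $Qx=n^{-1/p'}\sum_ix_i\xi_i$. For a Euclidean unit vector $e$, the variable $\ip{\xi_i}e$ has second moment one and fourth moment at most three. By H\"older's inequality, its $L^{p'}$ norm, which equals $\|Q^\top e\|_{p'}$, lies in $[3^{-1/2},1]$. This quantity is the support function of the image under $Q$ of the unit $\ell_p$ ball. Hence $\|Qx\|_2\le\|x\|_p$, and every $y\in\R^k$ has a preimage of $\ell_p$ norm at most $\sqrt3\|y\|_2$.

Put $\sigma=R/(6TJ^{1/p})$, and for $x\in(\R^n)^J$ define
\[
f(x)=\frac{2\eps}J\,G\Bigl(\frac{Qx^1}\sigma,\ldots,\frac{Qx^J}\sigma\Bigr).
\]
This function has a global minimizer of $\ell_p$ norm at most $3\sqrt3\,\sigma TJ^{1/p}\le R$. Its two constants in~\eqref{eq:class} are
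\[
\order\Bigl(\frac{q\eps}{J\sigma^2}\Bigr)=\order\Bigl(\frac{q\eps J^{1+2/p}m^2}{R^2}\Bigr)
\qquad\text{and}\qquad
\order\Bigl(\frac q\sigma\Bigr)=\order\Bigl(\frac{qJ^{1+1/p}m}R\Bigr).
\]
Since $q=\order(\log(2A))$, they are at most $L$ and $M$ when $C_0$ is large enough. The function uses $Jn=\order(A^3)$ coordinates and ignores any others. In the Schatten case, apply $f$ to the diagonal of the matrix. Taking the diagonal is a contraction from the Schatten-$p$ norm to $\ell_p$ and an isometry on diagonal matrices, so all of these properties are preserved.

\emph{The resisting oracle.} We use the standard rotation argument~\cite{NY83,CDHS20}. Treat the output of the algorithm as a last query, so that there are at most $T$ queries. Order the $T$ columns of $O_1,\ldots,O_J$ block by block. Let $y_t$ be the argument of $G$ that corresponds to query $t$. When this query arrives, choose column $t$, say in block $j$, as a unit vector orthogonal to the earlier columns of $O_j$ and to $y_1^j,\ldots,y_t^j$. This is possible because $k=2T$. Columns that remain at the end are chosen in the same way.

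The vector $(O_j^\top y_t^j)_j$ is then supported on the first $t-1$ coordinates. By the zero-chain property, $G(y_t)$ and $\nabla G(y_t)$ depend only on columns that have already been chosen, so all answers agree with the final $f$. At the output, the last coordinate vanishes, and hence $G>-2J\ge\min G+J/2$. The error in $f$ therefore exceeds $\eps$.

\emph{Case (a).} Take $J=1$ and $m=T$, omit the term in $\eta$, and replace $\Phi$ by the classical quadratic zero-chain $\frac12(w_1-1)^2+\frac12\|\Gamma w\|_2^2$. It is $5$-smooth, vanishes at $\mathbf 1$, and is at least $1/(2T)$ when $w_T=0$. The function $f(x)=3T\eps\,G(\sqrt{3T}\,Qx/R)$ has a minimizer of norm at most $R$ and a constant Hessian. Its smoothness constant is at most $45T^2\eps/R^2\le L$. The same resisting oracle forces an error of at least $\frac32\eps$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:infty-upper}}\label{app:potential}

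The UMD constant $\beta_s(Y)$ of a normed space $Y$ is the least $\beta$ such that $\|\sum_k\epsilon_kX_k\|_{L^s(Y)}\le\beta\|\sum_kX_k\|_{L^s(Y)}$ for all finite martingale difference sequences $(X_k)$ and all fixed signs $\epsilon_k$. We use two published facts. First, if $2\le p<\infty$ and $Y$ is $\ell_{p'}$ or the Schatten-$p'$ class, then $\beta_{p'}(Y)=\order(p)$~\cite{Bur84,Ran02}. Second, $\beta_2(Y)=\order(\beta_s(Y))$ uniformly over $s\in(1,\infty)$~\cite[Theorem~4.2.3]{HNVW16}.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We first check~\eqref{eq:explicit}. The function $\psi$ is even, which gives (U1). Along the direction $(1,-1)$, the second derivative of $\sqrt{P_i^2+S_i^2+d^{-2}}$ is at most
\[
\frac2{\sqrt{P_i^2+S_i^2+d^{-2}}}\le\frac2{\sqrt{S_i^2+d^{-2}}}=2\psi''(S_i),
\]
which gives (U2). If $\|S\|_1\le2$, the square roots sum to a value in $[\|P\|_1,\|P\|_1+3]$, and $0\le\sum_i\psi(S_i)\le2\arcsinh(2d)$. This gives (U3).

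Now let $E$ be any $p$-space. For $p\ge p_0\triangleq\max\{2,\log d\}$, the $p$-norm is within a factor $e$ of the $p_0$-norm. The two facts above therefore give $\beta\triangleq\beta_2(E^*)=\order(\min\{p,\log(2d)\})$. Following Burkholder, define
\[
U(P,S)=\sup\,\E\Bigl\|P+\sum_{k\ge1}(-1)^kX_k\Bigr\|_*.
\]
The supremum is over finite, finitely valued martingale difference sequences with $\E X_1=0$ and $\|S+\sum_kX_k\|_*\le2$ almost surely. Call such a sequence admissible for $S$.

The zero sequence gives $U\ge\|P\|_*$. Every admissible sequence has $\|\sum_kX_k\|_*\le4$, so $U\le\|P\|_*+4\beta$. This is (U3) with $\gamma=4\beta$. If $(X_1,X_2,\ldots)$ is admissible for $S$, then $(0,-X_1,-X_2,\ldots)$ is admissible for $-S$ and has the same value. This proves (U1).

For (U2), suppose that $\pi_1Z_1+\pi_2Z_2=0$ for a probability vector $(\pi_1,\pi_2)$, and that $\|S-Z_j\|_*\le2$. Let $X_1=-Z_j$ with probability $\pi_j$, let $X_2=0$, and continue with any sequence that is admissible for $S-Z_j$. The combined sequence is admissible for $S$. Taking suprema over the two continuations gives $U(P,S)\ge\sum_j\pi_jU(P+Z_j,S-Z_j)$. Since $(P,S)$ is arbitrary, this is (U2).
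\end{proof}

\end{document}
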